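# The Limits of Pairwise Questions for Diverse Top-k Sets with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive diverse top-$k$ search asks a user to compare pairs of tuples. It then returns the $k$-set of highest linear utility among those that meet lower and upper quotas on groups. When the groups come from several sensitive attributes they overlap, and even unlimited questions may fail to identify this set. We determine how well it can be approximated.

Consider $d$ scoring attributes, output size $k\ge2$, and $c$ groups over $s$ sensitive attributes, where $2\le s\le c$. With unlimited questions and time, the best worst-case factor of a randomized algorithm is $\Theta(\min\{d,\log k,\log c\})$ for $s=2$ and $\Theta(\min\{d,\log k,c\log s\})$ for $s\ge3$. If only $c$ is restricted, the factor is $(\frac12+o(1))c\ln c$, while deterministic algorithms lose $c^{(1/2+o(1))c}$. For proportional quotas with slack $\lambda$, $s\ge3$ and sufficiently large quotas, the randomized factor is $\Theta(\min\{d,(\log s)/\lambda\})$.

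## 1 INTRODUCTION

A database system can help a user who cannot state a scoring function by asking which of two tuples the user prefers. Problem IDT [1] applies this idea to selection under quotas. Its algorithms, *TDIA* and *HDIA*, are designed to return the exact diverse top-$k$ set after logarithmically many questions.

The definition of IDT allows several sensitive attributes. Suppose that Maya must award two fellowships among the candidates in Table 1. Exactly one must go to a woman, and exactly one to a candidate from the North.

**Table 1: Four Candidates**

| Candidate | Research | Teaching | Gender | Region |
|---|---|---|---|---|
| $p_1$ | 1.0 | 1.0 | F | North |
| $p_2$ | 0.3 | 0.9 | F | South |
| $p_3$ | 0.2 | 0.8 | M | North |
| $p_4$ | 0.1 | 0.1 | M | South |

The diverse sets are $\{p_1,p_4\}$ and $\{p_2,p_3\}$. The first is better exactly when Maya's weight on research exceeds $1/2$. Yet every user ranks the candidates $p_1,p_2,p_3,p_4$, so no question reveals that weight. Lemma 4.1 of [1], which infers the optimal set from the ranking, fails on this input. So do the exactness claims in its Theorems 4.4 and 5.3. They need a restriction such as disjoint groups.

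We therefore ask how close to the optimum any algorithm can come. The answer depends on how many tuples one selected tuple can exclude. With upper quotas alone, this number is at most $s+1$. Lower quotas let exclusions propagate from group to group, and from three attributes onward they can multiply along the way.

**Contributions.** Our results are as follows.

- We determine the best randomized factor up to absolute constants, jointly in $d,k,c,s$. We obtain the leading constant when $s=2$ and $c,k\to\infty$, and when $s,k\to\infty$ (Theorem 3.1).
- For $d\ge2$, the best deterministic factor equals a combinatorial quantity $\Delta$. For $d=2$, the best randomized factor is exactly $2-1/\Delta$, and $O(\log n)$ questions attain it (Theorem 4.1).
- On data of bounded precision, a number of questions polylogarithmic in $n$ attains the randomized factor up to a constant (Theorem 5.5).
- For the proportional quotas used in [1], with $s\ge3$ and large quotas, we determine the effect of the slack up to constants (Theorem 6.1).

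Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 treat two and arbitrarily many scoring attributes. Section 6 treats slack, and Section 7 concludes.

## 2 RELATED WORK

**Interaction-based Learning.** Active ranking [15] and classification with comparisons [16, 17] count the questions needed to learn something that the ranking determines. Cohen-Addad et al. [8] optimize exactly by comparing whole feasible sets. Here only single tuples are compared, and even the full ranking is insufficient.

**Diversity.** Overlapping quotas make selection computationally hard when scores are known [5, 7]. Our bounds concern information and need no complexity assumption.

**Optimization from a Ranking.** The greedy guarantee that we use is classical [18], and our exchange property is a form of Mestre's extendibility [19]. Anshelevich and Sekar [3] study matching from ordinal information. The instance of Gamlath et al. [12], a fixed edge sequence with unknown stopping time, shows that a ranking cannot beat factor 2 for bipartite matching. Online fractional packing with $s$ constraints per item has factor $\Theta(\log s)$ [6, 20]. These matching and packing bounds involve upper quotas only. We show that lower quotas raise the factor to $\Theta(c\log s)$, and we identify the dependence on $d$. We know of no earlier tight bound in this setting.

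**Techniques.** Lemma 3.3 uses the standard proximity argument of integer programming [9]. Selecting geometrically spaced scales at random is a known device [11], and expressions like our function $\Phi_d$ occur in one-way trading [10]. The cube construction adapts the idea of Håstad [14] and Alon and Vũ [2] for 0/1 systems with very large solutions. Goldmann used that idea to obtain $\Omega(c\log c)$ geometrically growing subset sums (see [13]). We need, in addition, sums at every scale to relative precision $o(1)$, all realized under the same quotas, with control of $s$ and $k$.

## 3 PROBLEM DEFINITION

### 3.1 Approximate IDT

**Data.** Each of $n$ tuples has $d$ scoring attributes in $(0,1]$ and $s$ sensitive attributes. A *group* consists of all tuples with a given value in a given sensitive attribute. An instance lists $c$ groups, not necessarily one for every value, and gives each an integer quota interval $[l_G,b_G]$.

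A $k$-set $S$ is *diverse* if $l_G\le|S\cap G|\le b_G$ for all listed groups. We assume that a diverse set exists. A set is *partial* if it is contained in a diverse set.

**Utility Function.** The user has an unknown vector $u\ge0$ whose entries sum to 1. Let $f_u(S)=\sum_{p\in S}u\cdot p$, and let $\mathrm{OPT}(u)$ be its maximum over diverse sets. We use the same notation for unnormalized $u\ge0$.

**Interaction.** The algorithm knows the instance and adaptively asks the user to compare two tuples. Answers are truthful and may report a tie. The output $S$ must always be diverse. The algorithm has *factor* $\alpha$ if $\mathrm{OPT}(u)\le\alpha\,\mathbb E f_u(S)$ for every $u$.

Consider all instances with $d$ scoring attributes, output size at most $k$, at most $c$ groups, and at most $s$ sensitive attributes. Let $\mathrm{Rand}$ and $\mathrm{Det}$ be the suprema, over these instances, of the best randomized and deterministic factors. Questions and time are unlimited. Define

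$$
L=\begin{cases}\ln\min\{k,\lfloor c/2\rfloor+1\},&s=2,\\ \min\{\ln k,\ \tfrac c2\ln s\},&s\ge3,\end{cases}
\qquad \Phi_d(x)=d\,(1-e^{-x/d}).
$$

The function $\Phi_d$ is increasing and concave, and $(1-1/e)\min\{d,x\}\le\Phi_d(x)\le\min\{d,x\}$.

**Theorem 3.1.** *Let $d,k\ge2$ and $2\le s\le c$.*

1. *With absolute constants, $\mathrm{Rand}=\Theta(\min\{d,L\})$ and $\ln\mathrm{Det}=\Theta(L)$.*
2. *If $s=2$, then $\mathrm{Det}=e^L$. Moreover, $\mathrm{Rand}=(1+o(1))\Phi_d(L)$ as $\min\{c,k\}\to\infty$.*
3. *As $\min\{s,k\}\to\infty$, $\mathrm{Rand}=(1+o(1))\Phi_d(L)$ and $\ln\mathrm{Det}=(1+o(1))L$.*

*The $o(1)$ terms are uniform in the remaining parameters.*

The proof is completed in Section 5.3.

### 3.2 Problem Characteristics

A tuple $p$ *blocks* a set $X$ if $\{p\}$ and $X$ are partial, but no diverse set contains both $p$ and a member of $X$. The *blocking number* $\Delta=\Delta(k,c,s)\ge1$ is the largest size of a blocked set over the instances above.

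**Lemma 3.2.** *Every such instance has the following property.*

**(E)** *For partial sets $I,O$, there is $O'\subseteq O\setminus I$ with $|O'|\le\Delta|I\setminus O|$ such that $I\cup(O\setminus O')$ is partial.*

*Proof.* Take diverse sets $S\supseteq I$ and $S'\supseteq O$, and let $p\in I\setminus S'$. Among the diverse sets $S''$ with $(S\cap S')\cup\{p\}\subseteq S''\subseteq S\cup S'$, choose one minimizing $|S''\setminus S'|$.

Form an instance on the symmetric difference of $S'$ and $S''$ by subtracting the contribution of $S'\cap S''$ from the quotas and the output size. By minimality, its only diverse set containing $p$ is $S''\setminus S'$. Hence $p$ blocks $S'\setminus S''$ there, and $|S'\setminus S''|\le\Delta$.

Replace $S'$ by $S''$ and repeat. There are at most $|I\setminus O|$ steps, and none deletes a tuple of $S$. □

**Lemma 3.3.** *Always $\Delta\le k$. If $s=1$, then $\Delta=1$. If $s=2$, then $\Delta\le\lfloor c/2\rfloor+1$. For $s\le c$, $\ln\Delta\le\frac c2\ln s+O(c)$.*

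*Proof.* The first bound is immediate. Let $p$ block $X$, and take diverse sets $S\ni p$ and $S'\supseteq X$. Any exchange that inserts $p$ into $S'$ and preserves diversity must delete all of $X$. It suffices to find a small exchange.

For $s=2$, give each attribute one node per group, one node for all unlisted values, and a hub. Each tuple of $S\setminus S'$ gives an arc from its first value to its second. Each tuple of $S'\setminus S$ gives an arc in the opposite direction. Balance every value node with the necessary number of arcs to or from its hub. The hubs are then balanced too, since $|S|=|S'|$.

Thus $p$ lies on a simple directed cycle. Exchanging along it preserves the size, and each group count stays fixed or moves one step toward its count in $S$. The number of insertions is at most the number of value nodes on the smaller side, which is at most $\lfloor c/2\rfloor+1$. For $s=1$, the second side has only one value node.

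In general, let $v_q\in\{0,1\}^{c+1}$ list the group memberships of tuple $q$, followed by a 1. The vector $\sum_{S\setminus S'}v_q-\sum_{S'\setminus S}v_q$ is cancelled by signed unit vectors, one for each unit of difference in a group count. Write this identity as $Mz=0$ with $z\ge0$ integral. Here we merge equal columns within each of the three kinds, but give $p$ its own column. There are $N\le2^{c+1}+c+1$ columns. Any integral $z'$ with $0\le z'\le z$ and $Mz'=0$ specifies an exchange that preserves diversity.

Each extreme ray of $\{z\ge0:Mz=0\}$ has at most $c+2$ nonzero entries. By Cramer's rule and Hadamard's inequality, it has an integral generator with entries at most $(s+1)^{(c+1)/2}$. Write $z=\sum_i\mu_ig_i$ using at most $N$ such generators. Either some $g_i$ with $\mu_i\ge1$, or the remainder $z-\sum_i\lfloor\mu_i\rfloor g_i$, uses $p$. Therefore $\Delta\le N(c+2)(s+1)^{(c+1)/2}$. □

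**Uninformative Scores.** Our lower bounds use scores in $[0,1]^d$ that are totally ordered by weak dominance. Add $i\varepsilon$ to every score of the $i$-th tuple from the bottom, and rescale into $(0,1]$. All users now give identical answers, so the output distribution is independent of $u$. We calculate with the unperturbed scores and let $\varepsilon\to0$.

## 4 SPECIAL CASE: TWO SCORING ATTRIBUTES

**Theorem 4.1.** *For every $d\ge2$, $\mathrm{Det}=\Delta$. For $d=2$, $\mathrm{Rand}=2-1/\Delta$, and this factor is attained with $O(\log n)$ questions.*

*Proof.* Let $p$ block $X$, where $|X|=\Delta$. Give $p$ the scores $(1,1)$, the members of $X$ the scores $(0,1)$, and all other tuples $(0,0)$. Further attributes can be copies of these. Suppose that the algorithm selects $p$ with probability $t$. The users $(1,0)$ and $(0,1)$ force a factor of at least

$$\max\left\{\frac1t,\ \frac{\Delta}{t+(1-t)\Delta}\right\}.$$

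This is at least $2-1/\Delta$, and at least $\Delta$ if $t\in\{0,1\}$.

For the upper bounds, note that utility is a nonnegative combination of indicators of prefixes of the ranking. It suffices to compare the numbers of selected tuples in each prefix.

*Greedy* scans a ground set in ranking order, keeps a tuple whenever the result is partial, and finally completes the set. Let $I$ be the set kept within a prefix, and let $O$ be any partial subset of that prefix of the ground set. Maximality of $I$ and (E) give

$$|O|\le|I|+(\Delta-1)|I\setminus O|.\tag{1}$$

In particular, Greedy on the whole dataset has factor $\Delta$.

For $d=2$, binary search over the $O(n^2)$ points where two tuples change order, as in [1]. This places $u$ in a segment $[u_1,u_2]$ consistent with one ranking. Let $O_j$ be optimal for $u_j$. Output each $O_j$ with probability $(\Delta-1)/(2\Delta-1)$. Otherwise run Greedy on $O_1\cup O_2$.

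Suppose a prefix contains $N_j$ tuples of $O_j$. By (1), Greedy keeps at least $N_1-(\Delta-1)N_2$ tuples there. The expected count of the output is therefore at least $\Delta N_1/(2\Delta-1)$, and symmetrically for $N_2$. This proves the factor at $u_1$ and $u_2$. Convexity of OPT extends it to the segment. □

## 5 GENERAL CASE

### 5.1 Lower Bounds

We construct quotas that act as a single budget constraint. A *price system with budget $B$* consists of disjoint sets of tuples, called *templates*, and a nonnegative price for each tuple. All templates have the same size and the same group counts. Every set with that size and those counts must have total price $B$. A price $\pi\le B$ is *available* if some template contains at least $\lfloor B/\pi\rfloor$ tuples of that price.

The associated dataset is the union of the templates, and their common group counts are its exact quotas. Thus the quotas are exactly proportional to the group sizes.

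**Lemma 5.1.** *If prices $0<\pi_1<\dots<\pi_J$ are available and $J\le d$, then, with $\pi_0=0$,*

$$\mathrm{Rand}\ge\frac1B\sum_{j=1}^J(\pi_j-\pi_{j-1})\lfloor B/\pi_j\rfloor.$$

*If prices $1$ and $B$ are available and $B\ge2$ is an integer, then $\Delta\ge B$.*

*Proof.* For $j\le J$, set $p[j]=1$ if the price of $p$ is at least $\pi_j$. Set all other scores to 0. These scores are uninformative. The user who values only attribute $j$ forces an algorithm of factor $\alpha$ to satisfy

$$\alpha\,\mathbb E\sum_{p\in S}p[j]\ge\lfloor B/\pi_j\rfloor.$$

Multiply by $\pi_j-\pi_{j-1}$ and sum. Since $\sum_j(\pi_j-\pi_{j-1})p[j]$ is at most the price of $p$, the left side totals at most $\alpha B$.

A tuple of price $B$ exhausts the budget, so it blocks $B$ tuples of price 1. □

**Corollary 5.2.** *Let $0<\eta<1$, $\Lambda\ge1$ and $0<ae^\Lambda\le\eta B$. Suppose that for every $x\in[a,ae^\Lambda]$, some price in $[x/(1+\eta),x]$ is available. Then $\mathrm{Rand}\ge(1-\sqrt\eta)^3\Phi_d(\Lambda)$.*

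*Proof.* Put $J=\min\{d,\lfloor\Lambda/\sqrt\eta\rfloor\}$ and $h=\Lambda/J\ge\sqrt\eta$. Choose $\pi_j$ for $x=ae^{jh}$. Then

$$1-\pi_{j-1}/\pi_j\ge1-(1+\eta)e^{-h}\ge(1-\sqrt\eta)(1-e^{-h}),$$

and $\lfloor B/\pi_j\rfloor\ge(1-\eta)B/\pi_j$. Lemma 5.1 gives $(1-\sqrt\eta)^2\Phi_J(\Lambda)$. If $J<d$, then $h\le2\sqrt\eta$, so $\Phi_J(\Lambda)\ge(1-\sqrt\eta)\Lambda\ge(1-\sqrt\eta)\Phi_d(\Lambda)$. □

**Construction 1: The Ladder.** Let $s=2$ and $g=\min\{k,\lfloor c/2\rfloor+1\}$. Both attributes have values $1,\dots,g$. The first $g-1$ values of each have quota 1, and the output size is $g$. Hence every value is used once. A tuple with values $(a,b)$, where $b\le a+1$, has price $a-b+1$. The budget is $g$.

For an integer $\pi\le g$, split $\{1,\dots,g\}$ into $\lfloor g/\pi\rfloor$ intervals of length $\pi$ and possibly one shorter interval. Within each interval, match every value to its cyclic successor. The tuple that wraps around has price equal to the interval length, and the others have price 0. So every integer price from 1 to $g$ is available.

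In the next two constructions, a *type* is the set of groups containing a tuple. We price the groups, possibly negatively, and a tuple costs the sum of the prices of its groups. The group counts then determine the total price. Templates are padded to a common size with tuples that lie in no group.

**Construction 2: The Chain.** Let $h$ be a power of two with $2\le h\le s-1$, and let $B$ be a multiple of $h^T$. There are two kinds of groups.

- For $0\le i<T$ and $1\le a\le h$, group $P_{i,a}$ is value $i$ of attribute $a$. It has quota $B/h^{i+1}$ and price $h^i$.
- For $1\le i<T$, group $N_i$ is value $i$ of attribute $h+1$. It has quota $B/h^i$ and price $-h^i$.

The budget is $TB-(T-1)B=B$. For $i<T$ and a divisor $t$ of $h$, form a template as follows.

- For each $j<i$, take $B/h^{j+1}$ tuples of type $\{P_{j,1},\dots,P_{j,h},N_{j+1}\}$.
- Split $P_{i,1},\dots,P_{i,h}$ into types of size $t$, and take $B/h^{i+1}$ tuples of each.
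- For each $j>i$ and each $a$, take $B/h^{j+1}$ tuples of type $\{P_{j,a},N_j\}$.

This meets every quota with at most $2B$ tuples. The second step supplies $B/(th^i)$ tuples of price $th^i$, and all other tuples cost 0. So every power of two up to $h^T$ is available.

The chain gains only a constant factor in price per group. To match Lemma 3.3, we need almost $\sqrt s$ per group, and we need the intermediate prices too.

**Construction 3: The Cube.** For large $\ell$, put

$$m=2^\ell,\qquad \ell_0=\lceil\ell/2-\ell^{2/3}\rceil,\qquad R=\lfloor2^{\ell_0}/\ell\rfloor=m^{1/2-o(1)}.$$

**Lemma 5.3.** *As $\ell,T\to\infty$, there is an integer $W=R^{(1+o(1))T}$ such that, for each $B\in\{W,\ell W\}$, some price system with budget $B$ has these properties.*

1. *It uses $2m$ sensitive attributes, at most $(1+o(1))T+m$ groups, and output size $W^{1+o(1)}$.*
2. *Prices $1$ and $W$ are available.*
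3. *For every $x\in[\ell,W]$, a price between $(1-O(1/\ell))x$ and $x$ is available.*

*Proof.* **Levels.** Arrange the groups in consecutive blocks, each a copy of $\{0,1\}^\ell$. Identify a type with its indicator function on the groups. For a block and $\alpha\subseteq\{1,\dots,\ell\}$, the *monomial* $M_\alpha$ equals $\prod_{a\in\alpha}x_a$ on that block and 0 elsewhere. The monomials form an integral basis of the integer-valued functions.

Order the monomials with $|\alpha|\ge\ell_0$ by block, and then by $\sum_{a\in\alpha}2^a$. Call the first $T$ of them the *levels* $M_1,\dots,M_T$, and call all other monomials *free*. By Chebyshev's inequality, a $1-o(1)$ fraction of the sets $\alpha$ have $|\alpha|\ge\ell_0$. So $c'\le(1+o(1))T+m$ groups suffice.

The sets $\alpha,\alpha'$ of consecutive levels in one block intersect. Indeed, either they have the same maximum, or $\alpha=\{1,\dots,j\}$ and $\alpha'$ has maximum $j+1$ and at least two elements.

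**Atoms and Links.** Fixing the variables in a level's set $\alpha$ partitions its block into *atoms*

$$A_\beta=\sum_{\beta\subseteq\gamma\subseteq\alpha}(-1)^{|\gamma\setminus\beta|}M_\gamma,\tag{2}$$

where $\beta\subseteq\alpha$ lists the variables fixed to 1. Every term other than $M_\alpha$ is an earlier level or is free. An atom is *positive* if $M_\alpha$ has coefficient $+1$. There are $2^{|\alpha|-1}$ positive atoms, including $M_\alpha$ itself.

Let levels $i$ and $i+1$ have sets $\alpha$ and $\alpha'$. Choose $a\in\alpha'$, with $a\in\alpha$ as well if the blocks coincide. The atom $M_{\alpha'\setminus\{a\}}-M_{i+1}$ lies in the half $x_a=0$ of its block.

Let $E_i$ be a union of $R$ positive atoms of level $i$ that avoid this atom. Such a union exists: if the blocks coincide, then $2^{|\alpha|-2}\ge R$ positive atoms lie in the half $x_a=1$. Hence the *link*

$$Z_i=E_i+M_{\alpha'\setminus\{a\}}-M_{i+1}\tag{3}$$

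is 0/1-valued, so it is a type.

**Prices.** Define a linear price function $w$ as follows. Free monomials cost 0, $w(M_1)=1$, and $w(M_{i+1})$ is chosen so that $w(Z_i)=0$. All prices are integers. Writing $w_i=w(M_i)$, we claim

$$(R-4)w_i\le w_{i+1}\le(R+5)w_i.\tag{4}$$

Inductively, the earlier ratios are at least $R/2$, so $\sum_{j<i}w_j\le4w_i/R$. By (2), every positive atom of level $i$ costs between $(1-4/R)w_i$ and $(1+4/R)w_i$. The middle term of (3) costs between 0 and $w_i$. This proves (4). Put $W=w_T$.

Call a nonempty union of positive atoms of one level a *good type*. The types $M_1$ and $M_T$ are good and cost 1 and $W$.

For $x\in[\ell,W]$, take the last $i$ with $w_i\le4x/\ell$. Then $i<T$, and (4) gives

$$\ell/4\le x/w_i\le\ell(R+5)/4\le2^{\ell_0-1}.$$

So we can take $\lfloor x/((1+4/R)w_i)\rfloor$ positive atoms of level $i$. Their union costs between $(1-O(1/\ell))x$ and $x$. It remains to make the prices of good types available under common quotas.

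**Templates.** Let $\mathcal Z$ consist of the links and the free monomials. Equations (3) are triangular with diagonal $-1$, so $\mathcal Z\cup\{M_1\}$ is an integral basis. Let $\|\cdot\|$ be the sum of absolute coordinates in this basis, and put $U_i=m+\sum_{j\le i}\|M_j\|$.

By (2), an atom of level $i$ has norm at most $U_i$. By (3), $U_{i+1}\le(R+3)U_i$. Since $R+3\le2(R-4)$, comparison with (4) shows that a good type $\tau$ of price $\pi$ satisfies

$$\tau=\pi M_1+\sum_{Z\in\mathcal Z}a_ZZ,\qquad a_Z\in\mathbb Z,\quad |a_Z|\le H\pi,\quad H=4m2^T.$$

Take the quota vector $BM_1+HB\sum_{Z\in\mathcal Z}Z$. For $\nu=\lfloor B/\pi\rfloor$, it is met exactly by the following tuples:

- $\nu$ of type $\tau$;
- $B-\nu\pi$ of type $M_1$;
- $HB-\nu a_Z\in[0,2HB]$ of each type $Z\in\mathcal Z$.

All these tuples have nonnegative prices, and the budget is $B$. Their number is at most $2c'HB=W^{1+o(1)}$.

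Finally, every type lies within two consecutive blocks. Use one sensitive attribute for each cube point and each block parity, with the block number as its value. This takes $2m$ attributes. □

### 5.2 A Matching Algorithm

The algorithm learns the ranking and then draws its output from the best distribution for the users consistent with that ranking.

**Theorem 5.4.** *Suppose a family of sets is closed under subsets and satisfies (E) with parameter $\Delta\ge1$. For every $K>1$, an algorithm that knows the scores and the user's ranking can draw a member of the family with factor*

$$\alpha=\frac K{K-1}\,\Phi_d(\ln\Delta+K+\ln K)$$

*relative to the best member.*

*Proof.* **Step 1: Reduction to $d$ users.** Break ties in the ranking, and let $C$ be the closed cone of vectors $u\ge0$ weakly consistent with it. It suffices to prove

$$\sum_{j=1}^d\mathrm{OPT}(u_j)\le\alpha\,\mathrm{OPT}\Big(\sum_{j=1}^du_j\Big)\qquad\text{for all }u_1,\dots,u_d\in C.\tag{5}$$

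To see this, consider the finite game in which we choose $S$, an opponent chooses a normalized extreme ray $v$ of $C$, and we receive $\alpha f_v(S)-\mathrm{OPT}(v)$. Suppose the opponent's mixture has mean $\bar u$. The linear program that maximizes $\sum_v\mu_v\mathrm{OPT}(v)$ subject to $\mu\ge0$ and $\sum_v\mu_vv=\bar u$ has an optimum with at most $d$ nonzero entries. By (5), a set optimal for $\bar u$ therefore has nonnegative expected payoff. The minimax theorem gives one distribution that works for all extreme rays. Subadditivity of OPT extends its guarantee to $C$.

Now fix $u_1,\dots,u_d$. Weight the tuples by their utility under $\sum_ju_j$, and let $V$ be the optimal weight. Let $O_j$ be optimal for $u_j$. For $x>0$, let $\varphi_j(x)$ be the weight of the $\lceil x\rceil$-th ranked tuple of $O_j$, or 0 if there is none. Put $\varphi=\max_j\varphi_j$.

Among the $i$-th tuples of the sets $O_j$, the highest ranked is best for all $d$ users. Hence

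$$\sum_j\mathrm{OPT}(u_j)\le\int_0^\infty\varphi,\qquad\int_0^\infty\varphi_j\le V.\tag{6}$$

**Step 2: Separated scales can be combined.** If intervals $[x_i,x_i']$ satisfy $x_{i+1}\ge\Delta x_i'$, then

$$\sum_i\max_j\int_{x_i}^{x_i'}\varphi_j\le V.\tag{7}$$

First take finitely many intervals with integer endpoints. Starting from the empty set, maintain a member $I$ of the family with $|I|\le x_{i-1}'$. Let $O$ consist of the best $x_i'$ tuples of the maximizing $O_j$, or all of them if there are fewer. By (E), at least $|O|-\Delta|I|\ge|O|-x_i$ new tuples of $O$ can be added together. Add exactly $\max\{|O|-x_i,0\}$ of them. They weigh at least $\int_{x_i}^{x_i'}\varphi_j$, and the new size is at most $x_i'$.

For real endpoints, apply this to $N$ independent copies of the family. Their direct sum satisfies (E), has optimum $NV$, and has profiles $\varphi_j(x/N)$. Use the intervals $[\lceil Nx_i\rceil,\lfloor Nx_i'\rfloor]$ and let $N\to\infty$. Infinite collections of intervals follow by taking limits.

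**Step 3: A bound within one scale.** Fix $x>0$ and put

$$a_j(x)=x\varphi_j(x)+\int_x^{xe^K}\varphi_j.$$

Partition $[x,xe^K]$ into sets $F_j$ on which $\varphi=\varphi_j$. Let $\sigma_j$ be the maximum of $|F_j\cap[x,z]|/z$ over $z\in[x,xe^K]$, attained at $z_j$. Since $\varphi_j$ is nonincreasing, integrating over its level sets gives $\int_{F_j}\varphi_j\le\sigma_ja_j(x)$.

Relabel so that $z_1\le\dots\le z_d$, and put $X_j=x+\sum_{i\le j}|F_i\cap[x,z_i]|$, with $X_0=x$. The sets $F_i$ are disjoint, so $X_j\le z_j$. Thus $\sigma_j\le1-X_{j-1}/X_j$. With $h_j=\ln(X_j/X_{j-1})$, we have $\sigma_j\le1-e^{-h_j}$ and $\sum_jh_j\le K$.

For any $h\ge0$, concavity gives $1-e^{-h_j}\le\kappa+e^{-h}h_j$, where $\kappa=1-e^{-h}-he^{-h}\ge0$. Therefore

$$\int_x^{xe^K}\varphi\le\kappa\sum_ja_j(x)+e^{-h}K\max_ja_j(x).\tag{8}$$

**Step 4: Averaging over scales.** Integrate (8) against $dx/(Kx)$. The left side becomes $\int_0^\infty\varphi$. By (6), the first term on the right becomes at most $\kappa d(1+1/K)V$.

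For the second term, monotonicity gives $a_j(x)\le\frac K{K-1}\int_{x/K}^{xe^K}\varphi_j$. Put $\rho=\Delta Ke^K$. For fixed $x$, these integration intervals at the points $x\rho^i$, $i\in\mathbb Z$, satisfy the hypothesis of (7). Hence

$$\int_0^\infty\max_ja_j(x)\frac{dx}x=\int_1^\rho\sum_{i\in\mathbb Z}\max_ja_j(x\rho^i)\frac{dx}x\le\frac K{K-1}V\ln\rho.$$

Taking $h=(\ln\rho)/d$ yields

$$\int_0^\infty\varphi\le\frac K{K-1}V(\kappa d+e^{-h}\ln\rho)=\alpha V.$$

Together with (6), this proves (5). □

Sorting takes $O(n\log n)$ questions. Far fewer suffice if a constant factor can be lost.

**Theorem 5.5.** *If $k\ge2$ and all scores are multiples of $1/N$, then factor $\min\{d,2\lceil\log_2(2\Delta)\rceil\}$ is attained with $O(d\log(2dN)\log^2n\log k)$ expected questions.*

*Proof.* Optimizing a uniformly random scoring attribute has factor $d$ and needs no questions.

For the other bound, let $\beta(x)$ be the largest possible utility of the worst tuple in a partial $x$-set. Then $\mathrm{OPT}(u)\le\sum_{x=2^i\le k}x\beta(x)$. Choose a uniformly random residue modulo $r=\lceil\log_2(2\Delta)\rceil$. For each $x=2^i\le k$ with $i$ in that class, in increasing order, find a set attaining $\beta(x)$ and add $\lceil x/2\rceil$ of its tuples. Property (E) permits this, as in Step 2. Completing the result gives factor $2r$.

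Each such set is found by binary search with $O(\log n)$ random pivots in expectation. By [16, Corollary 1.9], the signs of $u\cdot v$ for $n$ integer vectors $v$ with entries at most $N$ in absolute value can be determined by $O(d\log(2dN)\log n)$ sign queries on those vectors and their differences. For the vectors $N(p-p_0)$, where $p_0$ is the pivot, both kinds of query are pairwise questions. □

### 5.3 Summary and Analysis

*Proof of Theorem 3.1.* Theorem 4.1 gives $\mathrm{Det}=\Delta$. Lemma 3.3 gives $\ln\Delta\le L$ for $s=2$, and $\ln\Delta\le(1+O(1/\ln s))L$ otherwise. Theorem 5.4 now gives the upper bounds, with $K=2$ for part 1 and $K=\sqrt L$ for the limits.

For part 2, the ladder gives $\Delta\ge g=e^L$. Apply Corollary 5.2 with $\eta=1/\ln g$ and the price range $[2/\eta,\eta g]$. Then $\Lambda=(1-o(1))L$, as required.

For part 3, put $\sigma=\min\{s,L\}$, which tends to infinity. Let $m$ be the largest power of two at most $\sigma/\ln\sigma$. Then $2m\le s$, $m=o(c)$ and $\ln R=(\frac12-o(1))\ln\sigma$. Fix $\varepsilon\in(0,1)$ and apply Lemma 5.3 with

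$$T=\lfloor(1-\varepsilon)L/\ln R\rfloor.$$

The output size is $e^{(1-\varepsilon+o(1))L}\le k$. If $\sigma=s$, then $T\le(1-\varepsilon+o(1))c$. Otherwise $L<s\le c$ and $T=o(c)$. In both cases, at most $c$ groups are eventually used.

The budget $W$ gives $\ln\Delta\ge(1-\varepsilon-o(1))L$. The budget $\ell W$ and Corollary 5.2, with $\eta=\Theta(1/\ell)$, give $\mathrm{Rand}\ge(1-\varepsilon-o(1))\Phi_d(L)$. Now let $\varepsilon\to0$.

For the lower bounds in part 1, the cases with bounded $L$ follow from $\mathrm{Rand}\ge1$ and $\Delta\ge2$. Parts 2 and 3 leave only bounded $s\ge3$. There the chain with $h=2$, $B=2^T$ and $T=\min\{\lfloor c/3\rfloor,\lfloor\log_2k\rfloor-1\}=\Omega(L)$ gives $\Delta\ge2^T$ and $\mathrm{Rand}\ge\min\{d,T\}/2$. □

## 6 PROPORTIONAL QUOTAS WITH SLACK

The constructions above use exact quotas. The experiments in [1] instead use

$$l_G=\lfloor(1-\lambda)q_G\rfloor,\qquad b_G=\lceil(1+\lambda)q_G\rceil,\qquad q_G=k|G|/n.$$

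**Theorem 6.1.** *Let $s\ge3$ and $0<\lambda\le1$. Over instances with these quotas, arbitrary $k$ and $c$, and $\lambda q_G\ge16s$ for every group, the best worst-case randomized factor is $\Theta(\min\{d,(\ln s)/\lambda\})$.*

*Proof.* For the lower bound, use the chain with the largest allowed $h$, with $T=\lceil1/\lambda\rceil$, and with $B$ large enough. Its exact quotas are the numbers $q_G$. If $y_G$ denotes the price of a group, then $\sum_G|y_G|q_G\le2TB$. Under the relaxed quotas, a diverse set costs at most

$$B+\sum_G|y_G|(\lambda q_G+1)\le B+4\lambda TB\le9B.$$

The proof of Lemma 5.1 then gives a factor of at least $\min\{d,T\log_2h\}/18$.

For the upper bound, we use Beck–Fiala rounding [4]. A fractional selection of integer total size can be rounded with the same size and no loss of utility, changing each group count by at most $2s$. Indeed, while $t\ge2$ variables are fractional, fewer than $t/2$ groups contain more than $2s$ of them. Preserve these group counts and the total size, and move in a direction of nondecreasing utility until another variable becomes integral.

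We may assume there is at least one group. Consider the family

$$\mathcal I=\{I:\ |I|\le\lambda k/2,\ \ |I\cap G|\le\lambda q_G/2\text{ for all }G\}.$$

Inserting a tuple violates at most $s+1$ of these bounds, and each is repaired by one deletion. So $\mathcal I$ satisfies (E) with parameter $s+1$. Theorem 5.4 approximates its best member within $O(\ln s)$.

That member has utility at least $\lambda\,\mathrm{OPT}(u)/16$. To see this, scale an optimal diverse set by $\lfloor\lambda k/8\rfloor/k\ge\lambda/16$ and round. Each resulting group count is at most $3\lambda q_G/8+2s\le\lambda q_G/2$.

Finally, every $I\in\mathcal I$ extends to a diverse set. Select $I$ fully, and select every other tuple to the extent $(k-|I|)/(n-|I|)$. All group counts lie within $(1\pm\lambda/2)q_G$. Rounding, which here can ignore utility, changes them by at most $2s\le\lambda q_G/2$.

This gives factor $O((\ln s)/\lambda)$. Factor $d$ is attained by optimizing a random scoring attribute. □

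## 7 CONCLUSION

Pairwise questions determine the diverse top-$k$ set under one sensitive attribute. With $d$ and $k$ unrestricted, two attributes force a randomized loss of $(1+o(1))\ln c$, and three force a loss linear in $c$. No improvement in question selection can avoid these losses, but slack in large proportional quotas removes the dependence on $c$.

Our algorithms are not claimed to run in polynomial time. The leading constant for fixed $s\ge3$ remains open, as does the tight dependence on slack for $s=2$ or for small quotas.
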